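\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Efficient Reallocation of Divisible and Indivisible Resources: When Do Small Trades Suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When is an allocation that no $t$ agents can improve upon Pareto-efficient? Goldman and Starr (1982) left open the problem of finding a necessary and sufficient condition in terms of who holds which goods. We solve this problem for finite exchange economies with differentiable, quasi-concave utilities and positive marginal utilities. In the graph that joins each agent to the goods she holds, the widths of the components must add up to at most $t$, and the cycles through at most $t$ agents must span the real cycle space.

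The same condition, imposed on every subset of goods, is necessary and sufficient for one-for-one trade in indivisible goods under strict ordinal preferences. If preferences are single-peaked on a tree, or single-dipped on a tree, it is needed exactly on the subsets in which no good lies between two others. Finally, for house markets with money and quasi-linear utility, trades among $t\ge2$ agents suffice in all markets drawn from a given valuation domain if and only if they suffice in those with at most $3t-2$ agents.
\end{abstract}

\newpage

\section{Introduction}

A group of agents holds a stock of goods and can reallocate it by trade. An allocation is \textit{Pareto-efficient} if no group can improve upon it. It is \textit{$t$-efficient} if no group of at most $t$ agents can, and \textit{pair-efficient} if this holds for $t=2$. When large trades cannot be organized, $t$-efficiency is all that one can expect. It is therefore important to know when nothing is lost by this limitation.

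The literature offers two kinds of answers. The first restricts \textit{preferences}. In the house market of \citet{shapley}, \citet{mandal} shows that pair-efficiency implies Pareto-efficiency if all preferences are single-peaked on a line, or if all are single-dipped on a line. He notes that this fails on trees, and he points to \citet{feldman} for the parallel question with divisible goods.

The second kind of answer comes from that older literature, and it restricts \textit{holdings}. With divisible goods and smooth preferences, pair-efficiency implies Pareto-efficiency if some good, a \textit{money}, is held by every agent \citep{feldman}, or if some agent, a \textit{broker}, holds every good \citep{rader}. \citet{goldman} sought the general principle behind these results. They obtained some necessary conditions and some sufficient conditions on an allocation for $t$-efficiency to imply Pareto-efficiency, and they left a necessary and sufficient condition as an open question.

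\subsection{Our paper}

Theorem \ref{thm main} answers the question of Goldman and Starr for every $t\ge 2$, for utilities that are differentiable and quasi-concave with positive marginal utilities. We attach two integers to the graph that joins each agent to the goods she holds. The \textit{width} measures how many agents it takes to pass from a good to an agent. The \textit{loop number} is the least $t$ such that the cycles through at most $t$ agents span all cycles over the real numbers. The theorem states that $t$-efficiency implies Pareto-efficiency at every such profile if and only if neither integer exceeds $t$. Both can be computed in polynomial time. The condition remains necessary if all agents have linear utilities and rank the goods identically. Thus single-peaked or single-dipped rankings, which suffice for houses, give no help with divisible goods.

For $t=2$, the restriction on the loop number says that the simplicial complex formed by the agents' holdings has first Betti number zero (Corollary \ref{cor pair}). This can happen far from any economy with a money or a broker. With $n$ agents and $n$ goods, bilateral trade can suffice when the maximum degree of the graph is of order $n^{1/3}$, and no smaller order is possible. We also find the sharp threshold when holdings follow a random network (Proposition \ref{prop sparse}).

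We then turn to indivisible goods that are traded one for one under strict ordinal preferences, where an agent may hold several goods. Theorem \ref{thm ordinal} shows that the condition of Theorem \ref{thm main} is again necessary and sufficient once it is imposed on every subset of goods. Single-peakedness on a tree, and likewise single-dippedness, exempts precisely the subsets in which some good lies between two others. This identifies what the two restrictions contribute, and it contains the equivalence theorem of \citet{mandal} as a special case.

Last, we ask which restrictions on preferences work when intensities matter. For house markets with money and quasi-linear utility, Theorem \ref{thm domain} shows that a valuation domain yields the equivalence in all of its markets if and only if it does so in markets with at most $3t-2$ agents. For $t=2$, this bound is exact.

\subsection{Related literature}

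The closest work is \citet{goldman}, whose conditions express overlap of holdings through the indecomposability of truncated submatrices of the allocation matrix. Earlier sufficient conditions are due to \citet{rader} and \citet{feldman}, and to \citet{madden} and \citet{graham}, who relate the required group size to the number of goods. \citet{ostroy} survey this literature.

For houses, the single-peaked half of the theorem of \citet{mandal} also appears in \citet{damamme} and \citet{beynier}. Another line of work derives Pareto-efficiency from pair-efficiency by placing axioms on an allocation rule \citep{ekici,demeulemeester,goel,miyashita}. Our results concern allocations and use no such axioms.

Several of our tools are borrowed. The test of efficiency by cycles in Lemma \ref{lem cycle} is the familiar cyclic monotonicity argument \citep{rockafellar,rochet}. In mechanism design, \citet{saks} pass from cycles of length two to all cycles on convex type spaces. \citet{kushnir} give sufficient conditions for this passage that combine a topological assumption with a local-to-global one, and the sufficiency half of Theorem \ref{thm main} has a similar two-part structure. The random threshold relies on theorems of \citet{bollobas} and \citet{dubroff}. The proof of Theorem \ref{thm domain} adapts the confluence method of \citet{newman} and \citet{huet}.

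\subsection{Organization of the paper}

Section \ref{sec prelim} sets up the models and defines the width and the loop number. Section \ref{sec results} states the results, and Section \ref{sec conclusion} discusses their limits. The proofs are in the appendices.

\section{Preliminaries}\label{sec prelim}

\subsection{Model}

There is a set $A$ of $n$ \textit{agents} and a set $H$ of $m$ \textit{goods}. An \textbf{\textit{allocation}} is a matrix $x\in\R_+^{A\times H}$, whose row $x_a$ is the bundle of agent $a$. Agent $a$ \textit{holds} $h$ if $x_{ah}>0$, and we then call $(a,h)$ a \textit{holding}. For the allocation whose efficiency is being examined, we assume that every agent holds some good and every good has a holder. For non-empty $X\subseteq H$, let $x^X$ be the allocation obtained by deleting the goods outside $X$ and then the agents left with nothing. Throughout, $t\ge2$ is an integer.

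We consider three environments.

\begin{enumerate}[(1)]
\item \textit{Divisible goods.} Agent $a$ has a utility function $u_a:\R_+^H\to\R$. We call it \textbf{\textit{regular}} if it is quasi-concave and differentiable, with positive partial derivatives everywhere, including on the boundary. Given $x$, we write $v(a,h):=\log\partial_hu_a(x_a)$.

\item \textit{Indivisible goods with money.} Allocations are integer matrices, and trade leaves each agent's total number of units unchanged. Agent $a$ values each unit of $h$ at $v(a,h)\in\R$. Utility is additive and quasi-linear, and side payments are unrestricted.

\item \textit{Indivisible goods without money.} Allocations are integer matrices, units are exchanged one for one, and agent $a$ has a strict preference $P_a$ over $H$.
\end{enumerate}

A \textit{house market} is the special case of (2) or (3) with one unit of each good and one unit for each agent.

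\subsection{Efficiency axioms}

In environments (1) and (2), a group \textit{improves upon} $x$ if it can redistribute its own goods so that no member loses and some member gains. In (2), it may also use side payments that sum to zero. The allocation is \textbf{\textit{$t$-efficient}} if no group of at most $t$ agents improves upon it, and \textbf{\textit{Pareto-efficient}} if no group does.

A \textit{trading walk} of \textit{length} $k$ is a cyclic sequence $h_1,a_1,h_2,a_2,\ldots,h_k,a_k$ in which $a_i$ holds $h_i$ for each $i$. Indices are read modulo $k$. The interpretation is that $a_i$ gives up some of $h_i$ and receives some of $h_{i+1}$. The \textit{vector} of the walk is
\[
z=\sum_{i=1}^k\big(e_{a_i,h_{i+1}}-e_{a_i,h_i}\big)\in\R^{A\times H},
\]
where the $e_{a,h}$ are the unit vectors, and its \textit{gain} is $v\cdot z$. Gains do not change if a matrix of the form $\alpha_a+\pi_h$ is added to $v$. A \textbf{\textit{trading cycle}} is a trading walk with $k\ge2$, distinct agents, and distinct goods.

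\begin{lemma}\label{lem cycle}
In environment (1) with regular utilities, and in environment (2), a group improves upon $x$ if and only if some of its members form a trading cycle with positive gain.
\end{lemma}

In environment (3), a trading cycle is \textit{improving} if $h_{i+1}\mathrel{P_{a_i}}h_i$ for all $i$. The allocation is \textbf{\textit{ordinally $t$-efficient}} if it has no improving trading cycle of length at most $t$, and \textbf{\textit{ordinally Pareto-efficient}} if it has none of any length. In a house market, these are the usual notions.\footnote{With several units per agent, or with lotteries, the absence of improving cycles is the standard test for efficiency with respect to stochastic dominance \citep{bogomolnaia,aziz}. Only the pattern of holdings enters our definitions, so Theorem \ref{thm ordinal} applies to lotteries as well.}

\subsection{Restrictions on holdings: Width and loop number}

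The \textbf{\textit{holding graph}} $G(x)$ is the bipartite graph on $A\cup H$ whose edges are the holdings.

For a good $h$ and an agent $a$ in the same component, let $d(h,a)$ be the number of agents on a shortest path from $h$ to $a$. Such a path has $2d(h,a)-1$ edges. The \textit{width of a component} is the largest value of $d(h,a)$ within it. The \textbf{\textit{width}} $w(x)$ is the sum of the widths of all components.

A \textit{loop} is a trading cycle in which each agent already holds the good that she receives. Thus a loop of length $k$ is an oriented cycle of $G(x)$ with $2k$ edges. Reversing a loop gives another loop, with the opposite vector. The \textbf{\textit{loop number}} $\ell(x)$ is the least positive integer $k$ such that the vector of every loop is a real linear combination of vectors of loops of length at most $k$. We set
\[
\tau(x):=\max\{w(x),\ell(x)\}.
\]

\section{Results}\label{sec results}

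\subsection{Equivalence results}

Our main result states that $\tau(x)$ is exactly the group size needed to guarantee Pareto-efficiency.

\begin{theorem}\label{thm main}
Fix an allocation $x$, an integer $t\ge2$, and any strict ranking $P$ of the goods. The following are equivalent.
\begin{enumerate}[(i)]
\item $\tau(x)\le t$.
\item With divisible goods, at every profile of regular utilities, $x$ is Pareto-efficient whenever it is $t$-efficient.
\item With divisible goods, the same holds at every profile of linear utilities in which each agent's coefficients are positive and ordered according to $P$.
\end{enumerate}
If $x$ is an integer matrix, these are also equivalent to the following.
\begin{enumerate}[(i),start=4]
\item With indivisible goods and money, at every matrix of values, $x$ is Pareto-efficient whenever it is $t$-efficient.
\end{enumerate}
Moreover, $\tau(x)$ can be computed from $G(x)$ in polynomial time.
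\end{theorem}

Appendix \ref{app main} proves the theorem and its two corollaries below. The idea is as follows. A loop can be run in either direction, so $t$-efficiency forces every short loop to have zero gain. If the short loops span all loops, then one price vector agrees with every agent's marginal rates of substitution among the goods she holds. At these prices, trade can be rerouted within a component without changing its gain, and any profitable trade can be shortened to at most $w(x)$ agents. When either condition fails, we construct utilities under which there are profitable trades but all of them are long.

The classical sufficient conditions follow quickly. Paths and loops use distinct agents and distinct goods, so $\tau(x)\le\min\{n,m\}$. A money or a broker is a vertex adjacent to the whole opposite side of $G(x)$. Such a vertex makes $w(x)\le2$, and it cuts every loop into closed walks with four edges, so $\tau(x)\le2$.

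For bilateral trade, the loop number has a simple reading. A \textit{rate system} assigns a number $\rho_{gh}=-\rho_{hg}$, a logarithmic exchange rate, to each pair of goods that have a common holder. It must satisfy $\rho_{fg}+\rho_{gh}+\rho_{hf}=0$ whenever a single agent holds $f$, $g$, and $h$. It \textit{comes from prices} if $\rho_{gh}=\pi_h-\pi_g$ for some $\pi\in\R^H$. Consider the simplicial complex whose faces are the sets of goods that have a common holder. By the definition of real cohomology, every rate system comes from prices exactly when this complex has first Betti number zero.

\begin{corollary}\label{cor pair}
With divisible goods, pair-efficiency of $x$ implies its Pareto-efficiency at every profile of regular utilities if and only if one of the following holds.
\begin{enumerate}[(a)]
\item For every agent $a$ and good $h$, agent $a$ has a good in common with some holder of $h$; and every rate system comes from prices.
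\item $G(x)$ has exactly two components, and both are complete bipartite graphs.
\end{enumerate}
\end{corollary}

Neither part of (a) implies the other. If three agents each hold a different good, then $w(x)=3$ and $\ell(x)=1$. If each holds a different pair out of three goods, then $w(x)=2$ and $\ell(x)=3$. The next example shows how linear algebra enters.

\begin{example}
There are six goods and ten agents, who hold the sets
\[
123,\quad134,\quad145,\quad156,\quad126,\quad235,\quad245,\quad246,\quad346,\quad356.
\]
There is no money and no broker. Any two goods have a common holder, so the first part of (a) holds.

Take a rate system. After subtracting one that comes from prices, we may assume $\rho_{1h}=0$ for all $h$. The first five agents then give $\rho_{23}=\rho_{34}=\rho_{45}=\rho_{56}=\rho_{62}=0$. The last five give
\[
\rho_{35}=-\rho_{52},\quad\rho_{52}=-\rho_{24},\quad\rho_{24}=-\rho_{46},\quad\rho_{46}=-\rho_{63},\quad\rho_{63}=-\rho_{35}.
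\]
None of these equations determines a rate by itself. Together they yield $\rho_{35}=-\rho_{35}$, so all rates vanish. Hence pair-efficiency implies Pareto-efficiency. (The complex here is the real projective plane.)

Now remove the last agent. Any two goods still have a common holder, but the remaining equations have a non-zero solution, and the implication fails.\hfill$\Diamond$
\end{example}

For linear utilities, we can also allow zero marginal utilities. Goods may then be worthless to everybody, and the condition has to survive their removal.

\begin{corollary}\label{cor zero}
With divisible goods, $t$-efficiency of $x$ implies its Pareto-efficiency at every profile of linear utilities with non-negative coefficients if and only if $\tau(x^X)\le t$ for every non-empty $X\subseteq H$.
\end{corollary}

\subsection{Minimal holdings results}

How far can an economy be from having a money or a broker while small trades still suffice? Let $\Gamma$ be a graph on the agents. A \textit{network allocation} on $\Gamma$ has one good for each agent, and each agent holds exactly her own good and those of her neighbors.

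\begin{proposition}\label{prop sparse}
Fix $t\ge2$.
\begin{enumerate}[(i)]
\item Suppose that every agent holds at most $D$ goods and every good has at most $D$ holders, where $D\ge2$. If $\tau(x)\le t$, then $\max\{n,m\}\le D^{2t-1}$.
\item For every integer $q\ge2$, there is an allocation with $n=m=q^{2t-1}$ and $\tau(x)\le t$ that meets these bounds on holdings with $D=(2t-1)q$.
\item Let $x$ be a network allocation on a random graph whose edges are present independently with probability $p$, where $(np)^{2t-1}=c\,n\log n$ for a constant $c>0$. As $n\to\infty$, the probability that $\tau(x)\le t$ tends to $1$ if $c>2$, and to $0$ if $c<2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app sparse}. In a large random network, bilateral trade thus becomes sufficient when each agent holds about $(2n\log n)^{1/3}$ of the $n$ goods.

\subsection{Equivalence results for indivisible goods without money}

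Fix a tree on $H$. A strict preference is \textit{single-peaked on the tree} if its $k$ best goods form a connected set for every $k$ \citep{demange}. It is \textit{single-dipped on the tree} if its $k$ worst goods form a connected set for every $k$. A set of goods is \textit{scattered} if none of its members lies on the path between two others.

\begin{theorem}\label{thm ordinal}
Fix an allocation $x$ of indivisible goods without money, and let $t\ge2$.
\begin{enumerate}[(i)]
\item Ordinal $t$-efficiency of $x$ implies its ordinal Pareto-efficiency at every profile of strict preferences if and only if $\tau(x^X)\le t$ for every non-empty $X\subseteq H$.
\item The implication holds at every profile of preferences that are single-peaked on a given tree if and only if $\tau(x^X)\le t$ for every non-empty scattered $X\subseteq H$. The same is true with single-dipped in place of single-peaked.
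\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app ordinal}. On a line, a scattered set has at most two goods, so $\tau(x^X)\le2$ whatever the holdings. For house markets, this is the equivalence theorem of \citet{mandal}. In any house market we have $\tau(x^X)=|X|$. Hence, on a general tree, trades among $t$ agents suffice exactly when the tree has at most $t$ leaves.

\subsection{Domain results}

By Theorem \ref{thm main}, agreement on a ranking cannot replace overlap of holdings when intensities matter. We now ask which restrictions on the values themselves can do so.

A \textit{valuation domain} is any set $V\subseteq\R^H$. A \textit{market of size $k$ from $V$} is a house market with money that has $k$ distinct goods from $H$ and $k$ agents, each with a valuation in $V$. Several agents may have the same valuation. We say that the market \textit{passes} if each of its $t$-efficient allocations is Pareto-efficient, that is, maximizes total value.

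\begin{theorem}\label{thm domain}
Let $V$ be a valuation domain and $t\ge2$. Every market from $V$ passes if and only if every market from $V$ of size at most $3t-2$ passes.
\end{theorem}

The proof is in Appendix \ref{app domain}. For fixed $t$, the theorem gives a polynomial-time test for a finite list of rational valuations. For $t=2$, markets of size four cannot be left out.

\begin{example}
Let $t=2$, $H=\{1,2,3,4\}$, and $V=\{v_1,\ldots,v_4\}$. Set $v_i(i)=2$ and $v_i(i+1)=3$, with indices modulo $4$, and let all other values be zero. Giving good $i$ to an agent with valuation $v_i$ is pair-efficient. Its total value is $8$, while $12$ is feasible.

Every market of size three passes, however. Its six allocations fall into two parity classes, and a single swap leads from any allocation to any member of the other class. If two agents have the same valuation, the two classes have the same total values, so the market passes. Otherwise, by symmetry, the valuations are $v_1,v_2,v_3$, and the total values are as follows.
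\begin{center}
\begin{tabular}{ccc}
\hline
Goods & First class & Second class\\
\hline\hline
$1,2,3$ & $6,6,0$ & $5,5,2$\\
$1,2,4$ & $7,3,0$ & $6,2,2$\\
$1,3,4$ & $8,2,0$ & $4,3,3$\\
$2,3,4$ & $9,4,0$ & $5,5,3$\\
\hline
\end{tabular}
\end{center}
In each row, every value below the maximum is exceeded by a value in the other class.\hfill$\Diamond$
\end{example}

\section{Concluding remarks}\label{sec conclusion}

With regular utilities, small trades can fall short of Pareto-efficiency for exactly two reasons. Goods may be too far from the agents who want them, or exchange rates that are consistent in every small group may be inconsistent in the economy as a whole. The width and the loop number measure these two obstacles. Applied to subsets of goods, they also settle the question for one-for-one trade under strict ordinal preferences.

Our results for divisible goods do not cover utilities with kinks, or non-linear utilities with zero marginal utilities. We also leave open whether the bound $3t-2$ in Theorem \ref{thm domain} is exact for $t\ge3$.

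\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm main} and its corollaries}\label{app main}

Let $\vec G$ be the directed graph on $A\cup H$ with an arc $a\to h$ for every pair $(a,h)$ and an arc $h\to a$ for every holding. Give these arcs the weights $v(a,h)$ and $-v(a,h)$, respectively. Trading walks are the closed walks of $\vec G$, and gain is total weight. We begin with two standard facts.

\begin{claim}\label{claim split}
The vector of a trading walk of length $k$ is a (possibly empty) sum of vectors of trading cycles of length at most $k$. If the walk uses only edges of $G(x)$, these cycles can be taken to be loops.
\end{claim}

\begin{proof}
Cut the walk at repeated vertices until none remain. A piece $h\to a\to h$ has vector zero. Every other piece is a trading cycle that uses only arcs of the original walk.
\end{proof}

Call $v$ \textit{separable} if there are numbers $\alpha_a$ and $\pi_h$ such that $v(a,h)=\alpha_a+\pi_h$ for every holding $(a,h)$.

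\begin{claim}\label{claim dual}
We have $\ell(x)\le t$ if and only if every $v$ that gives zero gain to all loops of length at most $t$ is separable.
\end{claim}

\begin{proof}
A separable $v$ gives zero gain to all loops. Conversely, suppose that all loops have zero gain. Choose $\alpha$ and $\pi$ so that $v(a,h)=\alpha_a+\pi_h$ along a spanning forest of $G(x)$. Any other edge closes a loop with the forest, so the equality holds there too. Thus the separable matrices form the orthogonal complement of the span of all loops. The claim follows because two subspaces coincide exactly when their orthogonal complements do.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem cycle}.}
Suppose that a trading cycle of length $k$ has gain $\gamma>0$. In environment (2), moving one unit along the cycle raises total value by $\gamma$, and side payments can share this increase. In environment (1), choose $q_1,\ldots,q_k>0$ such that
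\[
\log q_{i+1}-\log q_i=\gamma/k-v(a_i,h_{i+1})+v(a_i,h_i)\quad\text{for all }i.
\]
This is possible because the right-hand sides sum to zero. Let $a_i$ give up $\varepsilon q_i$ of $h_i$ and receive $\varepsilon q_{i+1}$ of $h_{i+1}$. Since $q_{i+1}e^{v(a_i,h_{i+1})}>q_ie^{v(a_i,h_i)}$, this trade is feasible and benefits every $a_i$ when $\varepsilon>0$ is small.

Conversely, suppose that a group $T$ has no trading cycle with positive gain. Let $H_T$ be the set of goods held by its members. The restriction of $\vec G$ to $T\cup H_T$ has no cycle of positive weight. Let $f(y)$ be the largest weight of a walk in this restriction that ends at vertex $y$, allowing the empty walk. Put $\pi_h=f(h)$ and $\alpha_a=-f(a)$. Extending a best walk by one arc shows that
\begin{equation}\label{eq prices}
v(a,h)\le\alpha_a+\pi_h\quad\text{for all }a\in T,\ h\in H_T,\ \text{with equality if $a$ holds $h$.}
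\end{equation}
Let $(y_a)_{a\in T}$ be a redistribution within $T$. In environment (2), it has the same row and column sums as $(x_a)_{a\in T}$, so by \eqref{eq prices} it cannot raise total value.

In environment (1), put $p_h=e^{\pi_h}$ for $h\in H_T$. By \eqref{eq prices},
\[
\nabla u_a(x_a)\cdot(y_a-x_a)\le e^{\alpha_a}\,p\cdot(y_a-x_a).
\]
If $u_a(y_a)\ge u_a(x_a)$, quasi-concavity makes the left side non-negative. If $u_a(y_a)>u_a(x_a)$, then $u_a(\theta y_a)>u_a(x_a)$ for some $\theta\in(0,1)$. In that case $\theta\,\nabla u_a(x_a)\cdot y_a\ge\nabla u_a(x_a)\cdot x_a>0$, so the left side is positive. An improvement would therefore give $\sum_{a\in T}p\cdot(y_a-x_a)>0$, which is impossible.\hfill\qed\bigskip

\noindent\textbf{Proof of Theorem \ref{thm main}.}
Consider the following property of $x$.
\begin{quote}
$(\ast)$ For every $v\in\R^{A\times H}$, if some trading cycle has positive gain, then so does some trading cycle of length at most $t$.
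\end{quote}
By Lemma \ref{lem cycle}, $(\ast)$ implies (ii), and it is equivalent to (iv) when $x$ is an integer matrix. Clearly (ii) implies (iii). To see that (iii) implies $(\ast)$, take any $v$. Choose numbers $\pi_h$ that are ordered according to $P$ and whose gaps exceed all differences between entries of $v$. The linear utilities with coefficients $e^{v(a,h)+\pi_h}$ are admissible in (iii), and they give every trading cycle the same gain as $v$ does. It remains to prove that $(\ast)$ is equivalent to (i).

\begin{claim}
If $\tau(x)\le t$, then $(\ast)$ holds.
\end{claim}

\begin{proof}
Assume for contradiction that some trading cycle has positive gain, but none of length at most $t$ does. Since loops can be reversed, all loops of length at most $t$ have zero gain. By Claim \ref{claim dual}, $v$ is separable. Subtracting $\alpha_a+\pi_h$ from every entry, we may assume that $v$ vanishes on all holdings.

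Form a directed multigraph whose nodes are the components of $G(x)$. For every pair $(a,h)$, draw an arc of weight $v(a,h)$ from the component of $a$ to the component of $h$. The two components may coincide. In any trading cycle, $h_i$ and $a_i$ lie in the same component, and the gain equals $\sum_iv(a_i,h_{i+1})$. Hence the multigraph has a closed walk of positive weight, and therefore one that visits no node twice.

We thus have distinct components $K_1,\ldots,K_s$ with $s\ge1$, and a good $g_j$ and an agent $b_j$ in each $K_j$, such that $\sum_jv(b_j,g_{j+1})>0$. Join $g_j$ to $b_j$ by a shortest path in $G(x)$, and link these paths by the arcs $b_j\to g_{j+1}$. The result is a trading walk of length
\[
\sum_jd(g_j,b_j)\le w(x)\le t.
\]
Its gain is positive, because the paths contribute zero. Claim \ref{claim split} now gives a trading cycle of length at most $t$ with positive gain, a contradiction.
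\end{proof}

\begin{claim}
If $\ell(x)>t$, then $(\ast)$ fails.
\end{claim}

\begin{proof}
Some loop lies outside the span of the loops of length at most $t$. We can therefore choose $v$ on the holdings so that this loop has positive gain and all loops of length at most $t$ have zero gain. Set $v=-M$ on all other pairs. In a trading cycle that is not a loop, some agent receives a good that she does not hold, while all goods given up are held. For large $M$, every such cycle has negative gain. So no trading cycle of length at most $t$ has positive gain.
\end{proof}

\begin{claim}
If $w(x)>t$, then $(\ast)$ fails.
\end{claim}

\begin{proof}
Let $K_1,\ldots,K_s$ be all the components. In each $K_j$, choose a good $g_j$ and an agent $b_j$ such that $d(g_j,b_j)$ is the width of $K_j$. Call the pairs $(b_j,g_{j+1})$ \textit{special}, with indices modulo $s$. No special pair is a holding. This is clear if $s\ge2$, and it follows from $d(g_1,b_1)>t$ if $s=1$.

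Set $v=0$ on the holdings, $v=1$ on the special pairs, and $v=-s$ elsewhere. Shortest paths from each $g_j$ to $b_j$, linked by the special pairs, form a trading cycle with gain $s>0$.

Now take any trading cycle with positive gain. It uses each special pair at most once, so it cannot use an entry equal to $-s$, and it must use some special pair. After it reaches $g_j$ by a special pair, it follows edges of $K_j$ until it next uses a special pair. That pair can only be $(b_j,g_{j+1})$. Consequently, the cycle contains a path of $G(x)$ from $g_j$ to $b_j$ for every $j$. Its length is therefore at least $w(x)>t$.
\end{proof}

These three claims establish the equivalences. It remains to compute $\tau(x)$. Breadth-first search gives $w(x)$. For $\ell(x)$, we use a device of \citet{horton}. For each vertex $r$, fix a shortest-path tree of its component, rooted at $r$. For each edge of that component, form the closed walk that follows the tree from $r$ to one end of the edge, crosses the edge, and returns along the tree.

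The vector of a loop with $2k$ edges through $r$ is the sum of the vectors of these walks, suitably oriented, over the edges of the loop. Each walk in this sum has at most $2k$ edges. Together with Claim \ref{claim split}, this shows that the loops of length at most $k$ span the same space as the listed walks with at most $2k$ edges. There are at most $(n+m)nm$ listed walks, so $\ell(x)$ is found by polynomially many rank computations.\hfill\qed\bigskip

\noindent\textbf{Proof of Corollary \ref{cor pair}.}
We have $w(x)\le2$ in exactly two cases. In one, there are two components of width one. This is (b), and then $\ell(x)\le2$, because each component has a good held by all of its agents. In the other, there is one component of width at most two. This is the first part of (a).

It remains to show that $\ell(x)\le2$ exactly when every rate system comes from prices. A matrix $v$ gives zero gain to all loops of length two if and only if $v(a,h)-v(a,g)$ is the same for all agents $a$ who hold both $g$ and $h$. These common differences form a rate system $\rho$. Every rate system arises in this way: choose a good $g_a$ held by $a$, and set $v(a,h)=\rho_{g_ah}$ on her holdings, with $\rho_{gg}=0$. Finally, $v$ is separable if and only if $\rho$ comes from prices. Claim \ref{claim dual} completes the proof.\hfill\qed\bigskip

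\noindent\textbf{Proof of Corollary \ref{cor zero}.}
Suppose $\tau(x^X)>t$. By Theorem \ref{thm main}, there are positive coefficients at which $x^X$ is $t$-efficient but not Pareto-efficient. Set all other coefficients to zero. Then $x$ is not Pareto-efficient. The added goods are worthless, and the added agents value nothing and hold nothing of value, so $x$ is $t$-efficient.

Conversely, suppose that the condition holds, and assume for contradiction that $x$ is $t$-efficient but not Pareto-efficient. Let $X$ be the non-empty set of goods that have a positive coefficient for some agent. Every holder of a good in $X$ values it positively, since otherwise a gift would be a bilateral improvement.

Raise all zero coefficients on goods in $X$ to $\varepsilon>0$. This changes no utility at $x$ and lowers no utility elsewhere, so $x$ is still dominated. So is $x^X$, because any goods of $X$ that the dominating allocation gives to deleted agents can be handed to a remaining agent. By Theorem \ref{thm main} and Lemma \ref{lem cycle}, $x^X$ has a trading cycle of length at most $t$ with positive gain. A raised coefficient can enter this gain only through a good that is received, and it then contributes $\log\varepsilon$. For small $\varepsilon$, the cycle therefore uses no raised coefficient. The trade constructed in Lemma \ref{lem cycle} is then an improvement at the original profile, a contradiction.\hfill\qed

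\section{Proof of Proposition \ref{prop sparse}}\label{app sparse}

\noindent\textbf{Proof of part (i).}
Consider a component of width $w_j$ and fix one of its goods. Each of its agents is the endpoint of a walk from that good with exactly $2w_j-1$ edges, since shorter paths can be padded by backtracking. So the component has at most $D^{2w_j-1}$ agents. Each of these bounds is at least $2$, and hence
\[
n\le\sum_jD^{2w_j-1}\le\prod_jD^{2w_j-1}\le D^{2t-1}.
\]
The same argument applies to $m$.\bigskip

The other two parts use the following claim.

\begin{claim}\label{claim network}
Let $x$ be a network allocation on a connected graph $\Gamma$. Then $w(x)\le t$ if and only if $\Gamma$ has diameter at most $2t-1$. If the oriented cycles of $\Gamma$ with at most $2t$ edges span its real cycle space, then $\ell(x)\le t$.
\end{claim}

\begin{proof}
Name each good after its agent. A walk in $G(x)$ then corresponds to a walk in $\Gamma$ with the same number of steps, where a step may stay in place. So $G(x)$ is connected, and $d(h,a)\le t$ exactly when $h$ and $a$ are at distance at most $2t-1$ in $\Gamma$. This proves the first statement.

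For the second, let $v$ give zero gain to all loops of length at most $t$. Subtracting a constant from each row, we may assume $v(a,a)=0$. If $a$ and $b$ are neighbors, the loop on agents $a,b$ and goods $a,b$ gives $v(a,b)=-v(b,a)$.

Take a cycle of $\Gamma$ with at most $2t$ edges. Insert stationary steps to write it as $y_0,y_1,\ldots,y_{2t}=y_0$. Read the even positions as goods and the odd positions as agents. This is a trading walk of length $t$ in $G(x)$, so its gain is zero by Claim \ref{claim split}. By antisymmetry, that gain equals $\sum_iv(y_i,y_{i+1})$. Thus $v$ sums to zero around every short cycle of $\Gamma$, and hence around every cycle. It follows that $v(a,b)=\pi_b-\pi_a$ on all holdings for some $\pi$. So $v$ is separable, and Claim \ref{claim dual} applies.
\end{proof}

\noindent\textbf{Proof of part (ii).}
Let $\Gamma$ have vertex set $\{1,\ldots,q\}^{2t-1}$, with two vertices adjacent when they differ in exactly one coordinate. Its diameter is $2t-1$, and every vertex of the resulting holding graph has degree $(2t-1)(q-1)+1\le(2t-1)q$.

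Consider a closed walk in $\Gamma$. Two consecutive steps in different coordinates can be interchanged by adding a cycle with four edges. Two consecutive steps in the same coordinate either cancel or can be merged by adding a triangle. Sorting the steps by coordinate and then merging them reduces the walk to the empty walk. Hence the cycles with at most four edges span the real cycle space, and Claim \ref{claim network} gives $\tau(x)\le t$.\bigskip

\noindent\textbf{Proof of part (iii).}
All statements below hold with probability tending to one. Since $np/\log n\to\infty$, the graph is connected and contains a triangle. We use two known theorems, specialized to $(np)^{2t-1}=c\,n\log n$.
\begin{enumerate}[(a)]
\item The diameter is at most $2t-1$ if $c>2$, and it exceeds $2t-1$ if $c<2$ \citep{bollobas}.
\item If $c>2t/(2t-1)$, then the cycles with exactly $2t$ edges span, over the two-element field $\mathbb F_2$, all members of the binary cycle space that have an even number of edges \citep[Theorem 1.7, applied to the $2t$-cycle]{dubroff}.
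\end{enumerate}
If $c<2$, then (a) and Claim \ref{claim network} give $w(x)>t$.

If $c>2$, they give $w(x)\le t$. By (b), the cycles with $2t$ edges together with one triangle span the whole binary cycle space. Its dimension is $|E(\Gamma)|-n+1$, which is also the dimension of the real cycle space. The real rank of an integer matrix is at least its rank modulo $2$. So these cycles, given any orientations, span the real cycle space. By Claim \ref{claim network}, $\ell(x)\le t$.\hfill\qed

\section{Proof of Theorem \ref{thm ordinal}}\label{app ordinal}

A \textit{ring} is a set $Y=\{h_1,\ldots,h_k\}$ of $k\ge3$ goods, in a cyclic order, with two properties.
\begin{enumerate}
\item[(R1)] If an agent holds any good of $Y$, then the goods of $Y$ that she holds are exactly $\{h_i\}$ or $\{h_i,h_{i+1}\}$ for some $i$. We call $i$ her \textit{index}.
\item[(R2)] Every $i$ is the index of some agent.
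\end{enumerate}
Given (R1), an agent has index $i$ exactly when she holds $h_i$ but not $h_{i-1}$.

\begin{claim}\label{claim ring big}
If $Y$ is a ring with more than $t$ goods, then $\tau(x^Y)>t$.
\end{claim}

\begin{proof}
For an agent $a$ of index $i$, set $v(a,h_i)=0$, $v(a,h_{i+1})=1$, and $v(a,h)=-k$ for all other $h\in Y$. By (R2), some trading cycle of $x^Y$ has gain $k$.

In any trading cycle, each agent contributes at most $1$ to the gain. A cycle with positive gain therefore uses no entry equal to $-k$. Each of its agents either exchanges some $h_i$ for $h_{i+1}$ and contributes $1$, or does the opposite and contributes $-1$. Its goods are distinct, so it either has length two and gain zero, or passes through all $k$ goods. Hence $(\ast)$ fails for $x^Y$, and $\tau(x^Y)>t$.
\end{proof}

\begin{claim}\label{claim ring exists}
If $\tau(x^X)>t$, then $X$ contains a ring with more than $t$ goods.
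\end{claim}

\begin{proof}
We work in $G(x^X)$ and consider two cases.

\medskip\noindent\textsc{Case 1}: $w(x^X)>t$. In each component, take a shortest path $g_1,b_1,\ldots,g_d,b_d$ between a good and an agent that attain its width. List the goods of these paths, one path after another. The list has $w(x^X)\ge3$ goods.

Two listed goods with a common holder lie on the same path. They are consecutive on it, because it is a shortest path. This gives (R1). For $j\ge2$, agent $b_j$ holds $g_j$ but not $g_{j-1}$, for the same reason. The good that precedes $g_1$ in the cyclic list either lies in another component, or is $g_d$ with $d\ge3$. In both cases $b_1$ does not hold it. This gives (R2).

\medskip\noindent\textsc{Case 2}: $\ell(x^X)>t$. Let $L$ be the span of the loops of length at most $t$. Take a shortest loop $h_1,a_1,\ldots,h_k,a_k$ whose vector is not in $L$. Then $k>t$. By Claim \ref{claim split}, every closed walk with fewer than $2k$ edges has its vector in $L$.

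If an agent held two non-consecutive goods of the loop, the path through her would split the loop into two closed walks with fewer than $2k$ edges each. If $k=3$ and an agent held all three goods, the loop would split into three closed walks with four edges each. Either event would put its vector in $L$. Hence (R1) holds for $\{h_1,\ldots,h_k\}$. Agent $a_i$ has index $i$, so (R2) holds too.
\end{proof}

\noindent\textbf{Proof of the ``if'' parts.}
Suppose that $x$ is ordinally $t$-efficient but not ordinally Pareto-efficient. We find a set $Y$ with $\tau(x^Y)>t$, and show that it is scattered under the assumptions of part (ii).

Write $g\to h$ if some holder of $g$ prefers $h$ to $g$. Take a shortest cycle $h_1\to\cdots\to h_k\to h_1$ of this relation, and let $Y$ be its set of goods. There are no other arrows within $Y$, since any such arrow would close a shorter cycle. Let $a_i$ be a holder of $h_i$ who prefers $h_{i+1}$. Within $Y$, she must rank $h_{i+1}$ first and $h_i$ second. The agents $a_i$ are therefore distinct and form an improving trading cycle, so $k>t$.

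Two goods with a common holder are joined by an arrow, so they are consecutive if both lie in $Y$. An agent who held three goods of $Y$ would create two arrows out of the worst of them. Hence (R1) holds. Agent $a_i$ does not hold $h_{i-1}$, as that would give $h_{i-1}\to h_{i+1}$. Hence (R2) holds. By Claim \ref{claim ring big}, $\tau(x^Y)>t$.

To show that $Y$ is scattered, it suffices to find, for each $j$, a connected set of goods that contains $Y\setminus\{h_j\}$ but not $h_j$. Suppose first that preferences are single-peaked on the tree. The goods that $a_i$ weakly prefers to $h_i$ form a connected set, which meets $Y$ in $\{h_i,h_{i+1}\}$. The union of these sets over $i\notin\{j-1,j\}$ is as required. Suppose instead that preferences are single-dipped on the tree. Then the set of goods that $a_{j-1}$ ranks below $h_j$ is as required.\bigskip

\noindent\textbf{Proof of the ``only-if'' parts.}
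Suppose $\tau(x^X)>t$. By Claim \ref{claim ring exists}, there is a ring $Y=\{h_1,\ldots,h_k\}\subseteq X$ with $k>t$. Choose a ranking of $H$ in which $Y$ is a block of consecutive goods. Give every agent this ranking, except that an agent of index $i$ puts $h_{i+1}$ first and $h_i$ second within the block.

All agents agree on every comparison that is not within $Y$, so every improving cycle stays within $Y$. There the only arrows are $h_i\to h_{i+1}$, and all of them are present by (R2). Thus an improving trading cycle exists, and every such cycle has length $k>t$. This completes part (i).

In part (ii), $X$ is scattered, and hence so is $Y$. The members of $Y$ are then exactly the leaves of the smallest subtree that contains $Y$. Let $I$ be the set of non-leaves of this subtree. Since $k\ge3$, the set $I$ is non-empty and connected, and every member of $Y$ has a neighbor in it.

Choose the common ranking as follows. First list $I$, in an order whose initial segments are connected. Then list $Y$. Finally, list the remaining goods by increasing distance from the subtree. For every order within $Y$, this ranking is single-peaked on the tree and its reverse is single-dipped on the tree. The construction above can therefore be carried out in either domain.\hfill\qed

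\section{Proof of Theorem \ref{thm domain}}\label{app domain}

Only the ``if'' part needs proof. Assume that all markets from $V$ of size at most $3t-2$ pass. We write allocations as bijections $\mu$ from agents to goods, and $W(\mu)$ for total value. We call $\mu$ \textit{optimal} if it maximizes $W$. A \textit{step} changes the goods of at most $t$ agents and raises $W$. A \textit{tie} changes the goods of at most $2t-1$ agents and leaves $W$ unchanged. An allocation is $t$-efficient exactly when it admits no step.

\begin{claim}\label{claim ties}
In a market from $V$ of size at most $3t-2$, any two optimal allocations are joined by a sequence of ties.
\end{claim}

\begin{proof}
Apply \eqref{eq prices} to an optimal allocation, and subtract $\alpha_a+\pi_h$ from the values. In every submarket, this shifts all total values by a constant. Now $v\le0$, and an allocation is optimal exactly when it uses only zero entries.

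Let $\mu$ and $\nu$ be optimal. We use induction on the number $k$ of agents for whom they differ. There is nothing to prove if $k\le2t-1$, so let $k\ge2t$. If the change from $\mu$ to $\nu$ consists of several cycles, carry them out one at a time. The intermediate allocations are optimal, and the induction hypothesis applies. We may thus assume that $\mu(a_i)=h_i$ and $\nu(a_i)=h_{i+1}$ for $i=1,\ldots,k$, with indices modulo $k$.

Call $(a_i,h_j)$ a \textit{chord} if $j\notin\{i,i+1\}$. Choose a chord of largest value $c\le0$. After a cyclic relabeling, it is $(a_r,h_1)$ with $2\le r\le k-1$. Let $\eta$ give $h_{i+1}$ to $a_i$ for $i<r$, give $h_1$ to $a_r$, and agree with $\mu$ elsewhere.

Suppose $c=0$. Then $\eta$ is optimal. It differs from $\mu$ for $r<k$ agents and from $\nu$ for $k-r+1<k$ agents, so the induction hypothesis applies.

Suppose $c<0$. Consider the following two submarkets:
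\[
\big(\{a_1,\ldots,a_r\},\{h_1,\ldots,h_r\}\big)\quad\text{and}\quad\big(\{a_r,\ldots,a_k\},\{h_{r+1},\ldots,h_k,h_1\}\big).
\]
Each has exactly one allocation that uses no chord, namely the restriction of $\mu$ in the first and the restriction of $\nu$ in the second. That allocation has value zero, and every other allocation has value at most $c$. In each submarket, the restriction of $\eta$ has value exactly $c$, and it differs from the allocation of value zero for every agent. The two sizes add up to $k+1>2t$, so one of them exceeds $t$. In that submarket, the restriction of $\eta$ is $t$-efficient but not optimal. This contradicts the assumption that the submarket passes.
\end{proof}

Now fix a market from $V$ of any size.

\begin{claim}\label{claim confluence}
For every allocation $\mu$, all maximal sequences of steps from $\mu$ end at the same total value, denoted by $\varphi(\mu)$. Moreover, $\varphi(\mu)=\varphi(\nu)$ whenever $\mu$ and $\nu$ are joined by a tie.
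\end{claim}

\begin{proof}
We use downward induction on the finitely many values of $W$. Suppose that both statements hold for all allocations of value greater than $\omega$. Among these allocations, $\varphi$ is preserved by steps and by ties.

We first note a consequence.
\begin{quote}
$(\dagger)$ If $\mu'$ and $\mu''$ have values greater than $\omega$ and differ for at most $3t-2$ agents, then $\varphi(\mu')=\varphi(\mu'')$.
\end{quote}
Indeed, those agents and their goods form a submarket that passes. Steps within it lead from each of $\mu'$ and $\mu''$ to an allocation that is optimal on the submarket. By Claim \ref{claim ties}, the two resulting allocations are joined by ties.

Let $W(\mu)=\omega$. If $\mu$ admits no step, then $\varphi(\mu)=\omega$. Otherwise, any two steps from $\mu$ lead to allocations that differ for at most $2t\le3t-2$ agents. By $(\dagger)$, these have the same value of $\varphi$. This proves the first statement at level $\omega$.

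Next, let $\mu$ and $\nu$ have value $\omega$ and differ on a set $F$ of at most $2t-1$ agents. If neither admits a step, then $\varphi(\mu)=\varphi(\nu)=\omega$. Otherwise, we may assume that $\mu$ admits a step to some $\mu'$, which changes the goods of a set $T$ of agents. There are two cases.
\begin{enumerate}[(1)]
\item Suppose $T\cap F=\emptyset$. The same step takes $\nu$ to some $\nu'$, which is joined to $\mu'$ by a tie. Hence $\varphi(\mu')=\varphi(\nu')$.
\item Suppose $T\cap F\ne\emptyset$. Then $|T\cup F|\le3t-2$. The allocations $\nu$ and $\mu'$ agree outside $T\cup F$, and $W(\mu')>W(\nu)$. Since the submarket of $T\cup F$ passes, $\nu$ admits a step within it, to some $\nu'$. By $(\dagger)$, $\varphi(\mu')=\varphi(\nu')$.
\end{enumerate}
In both cases, $\varphi(\mu)=\varphi(\mu')=\varphi(\nu')=\varphi(\nu)$.
\end{proof}

A swap between two agents is a step, the reverse of a step, or a tie. Any two allocations are joined by swaps, so $\varphi$ is constant by Claim \ref{claim confluence}. At an optimal allocation it equals $\max W$, and at a $t$-efficient allocation $\mu$ it equals $W(\mu)$. Hence every $t$-efficient allocation is optimal, and the market passes.\hfill\qed

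\end{appendices}

\end{document}
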